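# SEPARABLE REDUCTION OF LOCAL METRIC REGULARITY BEYOND COMPLETE SPACES AND CLOSED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the rate of local metric regularity of a mapping $F:X\rightrightarrows Y$ between metric spaces is separably reducible by a rich family whenever the graph of $F$ is $G_\delta$ and $X$ is *nearly complete*. Completely metrizable spaces and locally separable spaces are nearly complete. One family serves the linear rate and the nonlinear rates for all continuous gauges. If $X$ is Borel in its completion, near completeness is also necessary for the reduction of all closed graph mappings from $X$ into metric spaces. A normed space is nearly complete exactly when it is separable or complete. We also characterize the metric spaces on which no assumption about the graph is needed. On a nonseparable Banach space the reduction fails for some mapping into $\mathbb R$ with an $F_\sigma$ graph.

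*2020 Mathematics Subject Classification.* Primary 49J53, 46B26; Secondary 54C60, 54H05.

*Key words and phrases.* Metric regularity, rich family, separable reduction, Suslin set.

## 1. Introduction

Three questions about separable reduction of metric regularity are studied in this paper:

- which graphs allow it;
- which domain spaces allow it;
- which rates of regularity it preserves.

Ioffe [9] showed that metric regularity near a given point is separably determined for mappings between Banach spaces. The strongest result known to us is that of Fabian, Ioffe and Revalski [5, Theorem 9]. If $X$ is a complete metric space, $Y$ is a metric space and $F:X\rightrightarrows Y$ has closed graph, then there is a rich family of separable rectangles $L\times M$ such that restricting $F$ to $L\times M$ preserves the rate of regularity at every point of the restricted graph. The same authors later gave a general reduction scheme [6], which treats Lipschitz moduli and slopes without any completeness. One might therefore expect that the two assumptions of [5] can simply be omitted. They cannot, but both can be weakened.

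(a) Closedness of the graph can be replaced by the $G_\delta$ property (Theorem 7). No further step in the Borel hierarchy is possible. On every nonseparable Banach space there is a mapping into $\mathbb R$, with an $F_\sigma$ graph, whose rate is identically $0$ and becomes identically $\infty$ on restriction to any closed separable subset of the domain space (Theorem 11).

(b) Completeness can be replaced by *near completeness*: the complement of $X$ in its completion is covered by countably many closed sets with locally separable traces on $X$. If this complement is a Suslin set, in particular if $X$ is Borel in its completion, then the conclusion of [5, Theorem 9] holds for all metric $Y$ and all closed graph $F$ *if and only if* $X$ is nearly complete (Theorem 8). Among all metric spaces we also determine those on which every mapping, whatever its graph, admits the reduction (Theorem 10).

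(c) Under the assumptions in (a) and (b), the rich family preserves the distances $d(x,F^{-1}(y))$ themselves near every point around which $F$ is open. One family therefore suffices for the linear rate, all Hölder rates and, more generally, the rates for all continuous gauges.

The proof in [5] uses a criterion derived from Ekeland's principle and expressed through the distance to the graph. That distance does not distinguish a graph from its closure, so we work with shrinking open sets instead. Arguments of this type are familiar from Michael's work on set-valued selections and open maps [13, 14]. A related theorem of Jaramillo, Le Donne and Rajala [10] restricts a continuous open surjection on a complete metric space to a surjection whose domain has the density of the target. These results do not concern rates of regularity.

For the necessity in (b) we construct a regular mapping on a tree of open sets. The tree is an adaptation of Hurewicz's scheme [8], with kernels relative to a $\sigma$-ideal as in [15]. Nonseparable embedding theorems of this kind were obtained by Stone [16] and Medvedev [12], and we claim no novelty for the topological technique.

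Throughout, $X$ and $Y$ are nonempty metric spaces, $\widehat X$ is the completion of $X$, and $d(\cdot,\emptyset)=\infty$. For $A\subset\widehat X$, the closure $\overline A$ and the open neighborhood $B(A,r)=\bigcup_{a\in A}B(a,r)$ are taken in $\widehat X$, and $F(A)=\bigcup_{x\in A\cap X}F(x)$. A space is *$\sigma$-discrete* if it is a countable union of discrete subspaces. It is *nowhere separable* if it is nonempty and has no nonempty separable open subset.

We use three standard facts about metric spaces [4]. Every such space has a $\sigma$-discrete base, whose members we take to be nonempty. A completely metrizable subspace is $G_\delta$. A nonseparable space contains $\aleph_1$ points whose mutual distances are bounded away from zero.

## 2. Metric regularity

A *gauge* is a continuous nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$. We put $\mu(\infty)=\infty$. For $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{Graph}F$, let $\operatorname{reg}_\mu F(\bar x|\bar y)$ be the infimum of those $K>0$ for which

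$$d(x,F^{-1}(y))\le K\mu\big(d(y,F(x))\big)\tag{1}$$

holds on some neighborhood of $(\bar x,\bar y)$ in $X\times Y$. Here $\inf\emptyset=\infty$. The gauge $\mu(t)=t$ gives the usual rate $\operatorname{reg}F(\bar x|\bar y)$.

Let $U_0\subset\widehat X$ and $V_0\subset Y$ be open. We call $F$ *open on* $U_0\times V_0$ if $F(U)\cap V_0$ is open for every open $U\subset U_0$.

**Proposition 1.** *If (1) holds on $(U_0\cap X)\times V_0$, then $F$ is open on $U_0\times V_0$. In particular, if $\operatorname{reg}F(\bar x|\bar y)<\infty$, then $F(X)$ is a neighborhood of $\bar y$.*

*Proof.* Let $U\subset U_0$ be open, $x\in U\cap X$ and $v\in F(x)\cap V_0$. For $y\in V_0$ we have $d(x,F^{-1}(y))\le K\mu(d(y,v))$. Hence $F^{-1}(y)$ meets $U$ for all $y$ close to $v$. □

## 3. Rich families

Let $\mathcal S_\square(X\times Y)$ consist of the sets $L\times M$ with $L\subset X$ and $M\subset Y$ nonempty, closed and separable. A subfamily is *cofinal* if every separable subset of $X\times Y$ lies in one of its members. It is *rich* if, in addition, it contains the closure in $X\times Y$ of the union of each increasing sequence of its members. Borwein and Moors introduced rich families and proved that a countable intersection of them is rich ([1]; see also [5, Proposition 4]).

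The following is a version of the usual closing-off argument (compare [2, 3]). Indexing the choices by basic open sets takes care of increasing sequences automatically.

**Proposition 2.** *Let $\mathcal U$ and $\mathcal V$ be $\sigma$-discrete bases of $\widehat X$ and $Y$. For each $(W,V)\in\mathcal U\times\mathcal V$ let separable sets $L(W,V)\subset X$ and $M(W,V)\subset Y$ be given. Then the rectangles $L\times M\in\mathcal S_\square(X\times Y)$ such that*

$$W\cap L\ne\emptyset,\ \ V\cap M\neq\emptyset\quad\Longrightarrow\quad L(W,V)\subset L,\ \ M(W,V)\subset M\tag{2}$$

*form a rich family.*

*Proof.* An open set meets the closure of a union only if it meets one of the terms. So (2) passes to closures of increasing unions.

Let $L_1\subset X$ and $M_1\subset Y$ be nonempty and separable. Obtain $L_{n+1}$ and $M_{n+1}$ from $L_n$ and $M_n$ by adding $L(W,V)$ and $M(W,V)$ for all $W$ meeting $L_n$ and all $V$ meeting $M_n$. A separable set meets only countably many members of a $\sigma$-discrete base, so all $L_n$ and $M_n$ are separable. The closures of $\bigcup L_n$ in $X$ and of $\bigcup M_n$ in $Y$ satisfy (2). □

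As in [5], $F_{LM}:L\rightrightarrows M$ is the mapping with graph $\operatorname{Graph}F\cap(L\times M)$. We call $F$ *reducible* if there is a rich family $\mathcal R\subset\mathcal S_\square(X\times Y)$ such that

$$\operatorname{reg}F(x|y)=\operatorname{reg}F_{LM}(x|y)\quad\text{for all }L\times M\in\mathcal R,\ (x,y)\in\operatorname{Graph}F_{LM}.$$

If $\mathcal R$ is only required to be cofinal, we call $F$ *cofinally reducible*.

Two range spaces will be used to disprove reducibility. For a set $A$, equip $A^{\mathbb N}$ with the complete ultrametric $d(y,v)=2^{-m}$, where $m\ge0$ is the length of the longest common initial segment of $y\ne v$. Ordinals are identified with the sets of their predecessors.

- $Y_1$ is a subset of $\{0,1\}^{\mathbb N}$ that has exactly $\aleph_1$ points in each nonempty open set. The sets $E_\alpha$, $\alpha<\omega_1$, are its singletons.
- $Y_2=\omega_1^{\mathbb N}$, and $E_\alpha=[0,\alpha]^{\mathbb N}$ for $\alpha<\omega_1$.

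Thus $Y_1$ is separable and $Y_2$ is complete. In both cases the $E_\alpha$ are nonempty closed separable sets covering the space.

**Proposition 3.** *Let $Y$ be $Y_1$ or $Y_2$, and let $F:X\rightrightarrows Y$ have finite rate of regularity at every point of its graph. Suppose that $D=\{x:F(x)\ne\emptyset\}$ is nonempty and $\sigma$-discrete, and that each $F(x)$ is covered by countably many $E_\alpha$. Then $F$ is not reducible. If $Y=Y_1$, it is not cofinally reducible.*

*Proof.* The points of a discrete subspace of $X$ have pairwise disjoint open neighborhoods in $X$. Hence there are open sets $N_q\ni q$, $q\in D$, such that each separable set meets $N_q$ for only countably many $q$.

Let $Y=Y_1$. Every cofinal family contains a rectangle $L\times Y$ that meets the graph. The set $F(L)$ is countable, so it has empty interior in $Y$. By Proposition 1, $\operatorname{reg}F_{LY}=\infty$ at each point of $\operatorname{Graph}F_{LY}$.

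Let $Y=Y_2$, let $\mathcal R$ be rich and fix $(x,y)\in\operatorname{Graph}F$. Choose inductively increasing rectangles $L_n\times M_n\in\mathcal R$ containing $(x,y)$, and countable ordinals $\delta_1<\delta_2<\cdots$, such that

$$F(q)\subset E_{\delta_n}\ \text{ whenever }N_q\cap L_n\neq\emptyset,\qquad E_{\delta_n}\subset M_{n+1}.$$

Let $L\times M\in\mathcal R$ be the closure of their union. If $q\in L\cap D$, then $N_q$ meets some $L_n$. Therefore $F(L)\subset\bigcup_nE_{\delta_n}$. On the other hand, $M\supset\delta^{\mathbb N}$, where $\delta=\sup\delta_n$. Since $y\in E_{\delta_1}$, the points $(y_1,\dots,y_k,\delta_1,\delta_2,\dots)$ belong to $M\setminus F(L)$, and they converge to $y$ as $k\to\infty$. So $\operatorname{reg}F_{LM}(x|y)=\infty$. □

## 4. Nearly complete spaces

Call a closed set $C\subset\widehat X$ *small* if $C\cap X$ is locally separable, possibly empty. Let $\mathcal I$ be the $\sigma$-ideal of subsets of $\widehat X$ that can be covered by countably many small closed sets. We say that $X$ is *nearly complete* if $\widehat X\setminus X\in\mathcal I$.

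A completely metrizable space is nearly complete, because $\widehat X\setminus X$ is then $F_\sigma$. So is a locally separable space, because $\widehat X$ is then small.

For $A\subset\widehat X$ put

$$A^*=\{a\in A:\ A\cap U\notin\mathcal I\text{ for every open }U\ni a\}.$$

**Proposition 4.** *We have $A\setminus A^*\in\mathcal I$. If an open set $U$ meets $A^*$, then $U\cap\overline{A^*}\cap X$ is nonseparable.*

*Proof.* Let $\bigcup_k\mathcal B_k$ be a base of $\widehat X$ with each $\mathcal B_k$ discrete. For every member $B$ with $A\cap B\in\mathcal I$, cover $A\cap B$ by small closed sets $C_{B,n}\subset\overline B$, $n\in\mathbb N$. For fixed $k$ and $n$, the union of the $C_{B,n}$ with $B\in\mathcal B_k$ is closed and small, by discreteness. These countably many unions cover $A\setminus A^*$.

Now take an open $U'$ that meets $A^*$ and satisfies $\overline{U'}\subset U$. Then $U'\cap A\notin\mathcal I$, so $U'\cap A^*\notin\mathcal I$ by the first part. Thus $\overline{U'\cap A^*}$ is not small, and its trace on $X$ is nonseparable. □

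We next formulate the condition on $F$ that the reduction will use. Put

$$\operatorname{Rem}F=\big\{(u,y)\in\widehat X\times Y:\ u\in\overline{F^{-1}(y)}\setminus F^{-1}(y)\big\}.$$

Call $F$ *admissible* if $\operatorname{Rem}F$ is covered by closed sets $C_1,C_2,\ldots\subset\widehat X\times Y$ with the following property: every point of $C_n\cap\operatorname{Graph}F$ has a neighborhood in $C_n\cap\operatorname{Graph}F$ whose projection to $X$ is separable.

**Proposition 5.** *Each of the following conditions implies that $F$ is admissible:*

(a) *$X$ is nearly complete and $\operatorname{Graph}F$ is $G_\delta$ in $X\times Y$;*

(b) *$X$ has no nowhere separable subspace;*

(c) *$\operatorname{Graph}F$ is completely metrizable;*

(d) *every set $F^{-1}(y)$ is complete in the metric of $X$.*

*Proof.* The property required of $C_n$ holds for every closed set that misses the graph, and for $C\times Y$ whenever $C$ is small. Note also that $\operatorname{Rem}F$ misses the graph.

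In case (a), write $\operatorname{Graph}F=H\cap(X\times Y)$, where $H$ is $G_\delta$ in $\widehat X\times Y$. Then $\operatorname{Rem}F$ lies in the union of $(\widehat X\setminus X)\times Y$ and the complement of $H$. Each of these is covered by countably many sets of the two kinds just mentioned.

In case (b), apply Proposition 4 to $A=\widehat X$. The set $A^*$ is closed. If it were nonempty, $A^*\cap X$ would be nowhere separable. Hence $\widehat X\in\mathcal I$, and countably many sets $C\times Y$ with $C$ small cover $\widehat X\times Y$.

In case (c) the graph is $G_\delta$ in $\widehat X\times Y$. In case (d), $\operatorname{Rem}F=\emptyset$. □

A set $P\subset\widehat X$ is *Suslin* if $P=\bigcup_{\sigma\in\mathbb N^{\mathbb N}}\bigcap_{k\ge1}H_{\sigma|k}$ for some closed sets $H_s$ indexed by finite sequences of positive integers. Every Borel subset of a metric space is Suslin.

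**Proposition 6.** *Suppose that $\widehat X\setminus X$ is Suslin and $X$ is not nearly complete. Then $X$ has a closed, $\sigma$-discrete, nowhere separable subspace $Q$. Moreover, for $Y=Y_1$ and for $Y=Y_2$ there is a mapping $F:X\rightrightarrows Y$ with nonempty closed graph contained in $Q\times Y$, such that each $F(x)$ lies in some $E_\alpha$ and*

$$d(x,F^{-1}(y))\le d(y,F(x))\quad\text{for all }(x,y)\in X\times Y.\tag{3}$$

*Proof.* *Step 1: a tree of open sets.* Represent $P=\widehat X\setminus X$ as above. For a finite sequence $s$, let $P_s$ be the union of the sets $\bigcap_kH_{\sigma|k}$ over all $\sigma$ extending $s$. Then $P_\emptyset=P$ and $P_s=\bigcup_jP_{sj}$, and $P_s\subset H_s$ for nonempty $s$.

Since $P\notin\mathcal I$, Proposition 4 gives $P^*\ne\emptyset$. If an open set $U$ meets $P_s^*$, then $U\cap P_{sj}\notin\mathcal I$ for some $j$, and so $U$ meets $P_{sj}^*$.

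Let $T$ be the set of finite sequences of pairs $(\alpha,n)$ with $\alpha<\omega_1$ and $n\in\{0,1,2,\dots\}$. Write $|t|$ for the length of $t$, and $t\alpha n$ for $t$ followed by $(\alpha,n)$. For $t\in T$ we construct an open set $U_t\subset\widehat X$, a sequence $s(t)\in\mathbb N^{|t|}$, a number $r_t\in(0,2^{-|t|-1}]$ and points $q_{t\alpha}\in U_t\cap X$, $\alpha<\omega_1$, such that:

- (T1) $U_t$ meets $P_{s(t)}^*$, and $s(t\alpha n)$ extends $s(t)$;
- (T2) $d(q_{t\alpha},q_{t\beta})\ge4r_t$ for $\alpha\ne\beta$;
- (T3) $U_{t\alpha n}\subset U_t\cap B(q_{t\alpha},2^{-n}r_t)$;
- (T4) for fixed $t$ and $\alpha$ the sets $U_{t\alpha n}$ are pairwise disjoint, and $q_{t\alpha}\notin\overline{U_{t\alpha n}}$.

Start with $U_\emptyset=\widehat X$, and suppose that $U_t$ and $s(t)$ are given. By Proposition 4, the set $U_t\cap\overline{P_{s(t)}^*}\cap X$ is nonseparable. Choose the points $q_{t\alpha}$ in it, and $r_t$, so that (T2) holds.

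Each $q_{t\alpha}$ is in the closure of $P_{s(t)}^*$ but is not in $P$. Hence there are points $p_n\in U_t\cap P_{s(t)}^*$ whose distances to $q_{t\alpha}$ are positive, strictly decreasing and smaller than $2^{-n}r_t$. Sufficiently small open balls $U_{t\alpha n}$ around the $p_n$ satisfy (T3) and (T4). Each ball meets $P^*_{s(t)j}$ for some $j$, and this defines $s(t\alpha n)$.

*Step 2: the set $Q$.* Put $Q=\{q_{t\alpha}:t\in T,\ \alpha<\omega_1\}$. By (T2)–(T4), the sets $U_t$ of a given level are pairwise disjoint, and $U_{t\alpha n}$ contains no $q_{t\beta}$. Consequently $q_{t'\alpha}\in U_t$ exactly when $t'$ extends or equals $t$. In particular, distinct indices give distinct points, and

$$Q\cap U_t\cap B(q_{t\alpha},r_t)=\{q_{t\alpha}\}\cup\bigcup_n(Q\cap U_{t\alpha n}).\tag{4}$$

By (4), each set $\{q_{t\alpha}:|t|=k,\ \alpha<\omega_1\}$ is discrete, so $Q$ is $\sigma$-discrete. Every neighborhood of $q_{t\alpha}$ in $\widehat X$ contains some $U_{t\alpha n}$, so $Q$ is nowhere separable by (T2).

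By (T2) and (T3),

$$\overline{Q\cap U_t}=\bigcup_\alpha\Big(\{q_{t\alpha}\}\cup\bigcup_n\overline{Q\cap U_{t\alpha n}}\Big).$$

Thus, for $u\in\overline Q\setminus Q$, there are $t_0,t_1,\ldots$ with $|t_k|=k$, each extending the preceding one, such that $u\in\overline{U_{t_k}}$ for all $k$. The diameters of the $U_{t_k}$ tend to zero, and $U_{t_k}$ meets the closed set $H_{s(t_j)}$ whenever $1\le j\le k$. Therefore $u\in\bigcap_{j\ge1}H_{s(t_j)}\subset P$. This shows that $Q$ is closed in $X$.

*Step 3: the mapping.* For $t=((\alpha_1,n_1),\dots,(\alpha_k,n_k))$ put

$$J_t=\{y\in Y:\ d(y,E_{\alpha_j})\le2^{-n_j}\text{ for }j=1,\dots,k\},\qquad F(q_{t\alpha})=J_t\cap E_\alpha .$$

Put $F(x)=\emptyset$ for $x\notin Q$. The sets $J_t$ are closed, $J_\emptyset=Y$, and $F(U_t)=J_t$ because the $E_\alpha$ cover $Y$.

Let points $(x_i,y_i)$ of the graph converge to $(x,y)\in X\times Y$. Since $Q$ is closed, $x=q_{t\alpha}$ for some $t$ and $\alpha$. If $x_i=x$ infinitely often, then $y\in F(x)$, because $F(x)$ is closed. Otherwise (4) gives $x_i\in U_{t\alpha m_i}$ for large $i$, and $m_i\to\infty$ by (T4). Then $y_i\in J_t$ and $d(y_i,E_\alpha)\le2^{-m_i}$, so again $y\in F(x)$. Thus the graph is closed.

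To prove (3), let $x=q_{t\alpha}$ with $t$ as above, let $v\in F(x)$ and $y\notin F(x)$, and write $d(y,v)=2^{-m}$. Set $\alpha_{k+1}=\alpha$ and $n_{k+1}=\infty$, with $2^{-\infty}=0$. Let $j\le k+1$ be the first index for which $d(y,E_{\alpha_j})>2^{-n_j}$. The ultrametric inequality gives

$$2^{-n_j}<d(y,E_{\alpha_j})\le\max\{d(y,v),d(v,E_{\alpha_j})\}\le\max\{2^{-m},2^{-n_j}\}.$$

Hence $m<n_j$ and $d(y,E_{\alpha_j})\le2^{-m}$. Let $t'$ consist of the first $j-1$ pairs of $t$. By the choice of $j$ we have $y\in J_{t'\alpha_jm}$, so $y\in F(u)$ for some $u\in U_{t'\alpha_jm}$.

The point $x$ either equals $q_{t'\alpha_j}$ or belongs to $U_{t'\alpha_jn_j}$. By (T3), both $x$ and $u$ lie in $B(q_{t'\alpha_j},2^{-m}r_{t'})$. Since $r_{t'}\le1/2$, we get $d(x,u)\le2^{-m}=d(y,v)$. Taking the infimum over $v\in F(x)$ proves (3). □

## 5. Main results

**Theorem 7.** *Let $X$ and $Y$ be metric spaces and let $F:X\rightrightarrows Y$ be admissible. This holds, in particular, if $X$ is nearly complete and $\operatorname{Graph}F$ is $G_\delta$. Then there is a rich family $\mathcal R\subset\mathcal S_\square(X\times Y)$ such that, for every $L\times M\in\mathcal R$ and every $(\bar x,\bar y)\in\operatorname{Graph}F_{LM}$:*

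(i) *if $F$ is open on some open rectangle containing $(\bar x,\bar y)$, then*
$$d(x,F^{-1}(y))=d(x,F_{LM}^{-1}(y))$$
*for all $(x,y)\in L\times M$ sufficiently close to $(\bar x,\bar y)$;*

(ii) *$\operatorname{reg}_\mu F(\bar x|\bar y)=\operatorname{reg}_\mu F_{LM}(\bar x|\bar y)$ for every gauge $\mu$.*

*In particular, $F$ is reducible.*

*Proof.* *Step 1: the family.* Write $G=\operatorname{Graph}F$ and let the sets $C_n$ witness admissibility. Fix $\sigma$-discrete bases $\mathcal U$ of $\widehat X$ and $\mathcal V$ of $Y$. For $W\in\mathcal U$ put

$$\mathcal O(W)=\{W\}\cup\{B(W,\rho):\rho>0\text{ rational}\}.$$

Given $(W,V)\in\mathcal U\times\mathcal V$, form $L(W,V)$ and $M(W,V)$ by making the following choices for all $O\in\mathcal O(W)$, all $n\in\mathbb N$ and all positive rationals $s,t$.

(A) If there is $U\in\mathcal U$ such that
$$\overline U\subset O,\qquad\operatorname{diam}U<1/n,\qquad V\subset F(U),\qquad(\overline U\times V)\cap C_n=\emptyset,$$
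select one such $U$ and put a point of $U\cap X$ into $L(W,V)$.

(B) If there is $U\in\mathcal U$ such that $U\subset O$, $V\subset F(U)$ and the projection of $C_n\cap G\cap(U\times V)$ to $X$ is separable, select one such $U$ and put this whole projection into $L(W,V)$.

(C) If there are $x\in W\cap X$, $y\in V$ and $v\in F(x)$ with $d(y,v)<t$ and $d(x,F^{-1}(y))>s$, select one such triple. Put $x$ into $L(W,V)$, and put $y$ and $v$ into $M(W,V)$.

The resulting sets are separable. Let $\mathcal R$ be the rich family given by Proposition 2, and fix $L\times M\in\mathcal R$.

*Step 2: solutions in $L$.* Suppose that $F$ is open on $U_0\times V_0$. Let $W\in\mathcal U$ meet $L$, and let $O\in\mathcal O(W)$ satisfy $O\subset U_0$. We claim that

$$F(O)\cap V_0\cap M\subset F(O\cap L).\tag{5}$$

Assume that $y$ belongs to the left side but not to the right side. Starting with $O_0=O$, we construct sets $O_n\in\mathcal U$, $n\ge1$, that meet $L$ and satisfy

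$$\overline{O_n}\subset O_{n-1},\qquad\operatorname{diam}O_n<1/n,\qquad y\in F(O_n),\qquad(\overline{O_n}\times\{y\})\cap C_n=\emptyset.\tag{6}$$

Suppose that $O_{n-1}$ is given. It belongs to $\mathcal O(W')$ for some $W'\in\mathcal U$ meeting $L$: take $W'=W$ if $n=1$ and $W'=O_{n-1}$ otherwise. Every $V\in\mathcal V$ containing $y$ meets $M$, so $L(W',V)\subset L$ for every such $V$. The set $Z=O_{n-1}\cap F^{-1}(y)$ is nonempty.

We first show that $Z\times\{y\}\not\subset C_n$. Suppose otherwise, and take $x\in Z$. By admissibility there are basic sets $U\ni x$ and $V\ni y$ such that $U\subset O_{n-1}$ and $C_n\cap G\cap(U\times V)$ has separable projection. Since $F(U)\cap V_0$ is open and contains $y$, we may shrink $V$ so that $V\subset F(U)$.

Hence a set $U'$ was selected in (B) for $(W',V)$, $O_{n-1}$ and $n$. As $y\in V\subset F(U')$, there is $x'\in U'$ with $y\in F(x')$. Then $x'\in Z$, so $(x',y)\in C_n\cap G\cap(U'\times V)$, and (B) gives $x'\in L$. This contradicts $y\notin F(O\cap L)$.

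So there is $x\in Z$ with $(x,y)\notin C_n$. Since $C_n$ is closed, there are basic sets $U\ni x$ and $V\ni y$ with $\overline U\subset O_{n-1}$, $\operatorname{diam}U<1/n$ and $(\overline U\times V)\cap C_n=\emptyset$. Shrink $V$ as before so that $V\subset F(U)$. Let $O_n$ be the set selected in (A) for $(W',V)$, $O_{n-1}$ and $n$. It meets $L$ and satisfies (6).

By completeness of $\widehat X$, the sets $\overline{O_n}$ have a common point $u\in O$. Each $O_n$, $n\ge1$, meets both $L$ and $F^{-1}(y)$, so $u\in\overline L\cap\overline{F^{-1}(y)}$. By (6), the pair $(u,y)$ lies in no $C_n$, and hence not in $\operatorname{Rem}F$. Thus $u\in F^{-1}(y)\subset X$. Since $L$ is closed in $X$, we have $u\in L$. This contradiction proves (5).

*Step 3: proof of (i).* Let $F$ be open on $U_0\times V_0\ni(\bar x,\bar y)$, and choose $\varepsilon>0$ with $B(\bar x,4\varepsilon)\subset U_0$. Then $V_1=V_0\cap F(B(\bar x,\varepsilon))$ is an open neighborhood of $\bar y$.

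Let $x\in L\cap B(\bar x,\varepsilon)$ and $y\in M\cap V_1$, so that $d(x,F^{-1}(y))<2\varepsilon$. Take a rational $\rho$ with $d(x,F^{-1}(y))<\rho<2\varepsilon$, a number $\eta\in(0,\varepsilon)$, and $W\in\mathcal U$ with $x\in W$ and $\operatorname{diam}W<\eta$. The set $O=B(W,\rho)$ satisfies $O\subset B(x,\rho+\eta)\subset U_0$ and $y\in F(O)$. By (5),

$$d(x,F_{LM}^{-1}(y))\le\rho+\eta .$$

Letting $\eta\downarrow0$ and $\rho\downarrow d(x,F^{-1}(y))$ gives one inequality in (i). The other follows from $F_{LM}^{-1}(y)\subset F^{-1}(y)$.

*Step 4: proof of (ii).* Fix $\mu$ and $K>0$. If $F$ satisfies (1) near $(\bar x,\bar y)$, then (i) applies by Proposition 1. For $(x,y)\in L\times M$ near $(\bar x,\bar y)$ we obtain

$$d(x,F_{LM}^{-1}(y))=d(x,F^{-1}(y))\le K\mu\big(d(y,F(x))\big)\le K\mu\big(d(y,F_{LM}(x))\big).$$

Conversely, let $F_{LM}$ satisfy (1) on $(W\times V)\cap(L\times M)$, where $\bar x\in W\in\mathcal U$ and $\bar y\in V\in\mathcal V$. Suppose that $F$ violates (1) at some $(x,y)\in(W\cap X)\times V$. Then $d(y,F(x))<\infty$. By continuity of $\mu$ there are positive rationals $s,t$ with

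$$d(y,F(x))<t,\qquad K\mu(t)<s<d(x,F^{-1}(y)).$$

So a triple $(x',y',v')$ was selected in (C) for $(W,V)$, $s$ and $t$. We have $x'\in W\cap L$, $y'\in V\cap M$ and $v'\in F_{LM}(x')$. Therefore

$$s<d(x',F^{-1}(y'))\le d(x',F_{LM}^{-1}(y'))\le K\mu(d(y',v'))\le K\mu(t),$$

a contradiction. Thus the same constants $K$ occur in the definitions of the two rates. □

Theorem 9 of [5] is the case of (ii) in which $X$ is complete, the graph is closed and $\mu(t)=t$. If $X$ and $Y$ are normed, we may require $L$ and $M$ to be linear, by intersecting $\mathcal R$ with the rich family of products of closed separable linear subspaces.

**Theorem 8.** *Let $X$ be a metric space such that $\widehat X\setminus X$ is Suslin, for instance a space that is Borel in its completion. The following are equivalent:*

(i) *$X$ is nearly complete;*

(ii) *every mapping with $G_\delta$ graph from $X$ into a metric space is reducible;*

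(iii) *every mapping with closed graph from $X$ into a complete metric space is reducible;*

(iv) *every mapping with closed graph from $X$ into a separable metric space is cofinally reducible;*

(v) *$X$ has no closed, $\sigma$-discrete, nowhere separable subspace.*

*Proof.* Theorem 7 shows that (i) implies (ii), and (ii) plainly implies (iii) and (iv).

Suppose that (i) holds and that $Q$ is a subspace of the kind excluded in (v). Then $\overline Q\setminus Q\subset\widehat X\setminus X$ is covered by countably many small closed sets. Their traces on $\overline Q$ are nowhere dense in $\overline Q$, because $Q$ is nowhere separable. Discrete subspaces of $Q$ are also nowhere dense in $\overline Q$, which has no isolated points. So $\overline Q$ is meager in itself, contrary to Baire's theorem. Hence (i) implies (v).

If (i) fails, then (v) fails by Proposition 6. Proposition 3 applies to the two mappings of Proposition 6. The mapping into $Y_2$ refutes (iii), and the mapping into $Y_1$ refutes (iv). □

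**Corollary 9.** *A normed space $X$ is nearly complete if and only if it is separable or complete. Consequently, if $X$ is Borel in its completion, all closed graph mappings from $X$ into metric spaces are reducible if and only if $X$ is separable or a Banach space.*

*Proof.* Let $X$ be nonseparable and nearly complete. No ball of $X$ is separable, so small closed sets are nowhere dense in $\widehat X$. Thus $X$ is residual in $\widehat X$. For each $z\in\widehat X$ the sets $X$ and $z-X$ therefore meet, which gives $z\in X$. The converse was noted in Section 4, and the last assertion follows from Theorem 8. □

For example, the reduction fails for some closed graph mapping on the space of finitely supported vectors of $\ell_2(\omega_1)$, which is $F_\sigma$ in its completion.

When arbitrary graphs are allowed, no descriptive assumption on $X$ is needed.

**Theorem 10.** *For every metric space $X$ the following are equivalent:*

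(i) *$X$ has no nowhere separable subspace;*

(ii) *every set-valued mapping from $X$ into a metric space is reducible;*

(iii) *every mapping with $F_\sigma$ graph from $X$ into a complete metric space is reducible;*

(iv) *every mapping with $F_\sigma$ graph from $X$ into a separable metric space is cofinally reducible.*

*Proof.* By Proposition 5(b) and Theorem 7, (i) implies (ii), and hence (iii) and (iv).

Let $Z\subset X$ be nowhere separable. Its closure in $X$ has the same property, so we may assume that $Z$ is closed. Let $\bigcup_k\mathcal B_k$ be a base of $Z$ with each $\mathcal B_k$ discrete. In each member $B$ choose points $q_{B\alpha}$, $\alpha<\omega_1$, whose mutual distances are bounded away from zero. For $Y=Y_1$ or $Y=Y_2$ define

$$\operatorname{Graph}F=\bigcup_k\ \bigcup_{B\in\mathcal B_k,\ \alpha<\omega_1}\{q_{B\alpha}\}\times E_\alpha .$$

For fixed $k$ the points $q_{B\alpha}$ are distinct and form a closed discrete set. Thus the graph is $F_\sigma$, its projection to $X$ is $\sigma$-discrete, and each $F(x)$ is covered by countably many $E_\alpha$.

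Each $F^{-1}(y)$ is dense in $Z$, and $F$ has empty values outside $Z$. Hence $\operatorname{reg}F\equiv0$. By Proposition 3, (iii) and (iv) fail. □

In Banach spaces the range can be taken to be the real line. The proof uses the classical coding of well-orders by sets of rationals and the idea of Shoenfield's tree of order preserving maps into $\omega_1$ (see [11]).

**Theorem 11.** *For every nonseparable Banach space $X$ there is $F:X\rightrightarrows\mathbb R$ with a nonempty $F_\sigma$ graph such that $\operatorname{reg}F\equiv0$, while $\operatorname{reg}F_{L\mathbb R}=\infty$ at every point of $\operatorname{Graph}F_{L\mathbb R}$ for every closed separable $L\subset X$. In particular, $F$ is not cofinally reducible.*

*Proof.* Enumerate $\mathbb Q$ without repetition as $(\rho_n)$. For $a\in\{0,1\}^{\mathbb N}$ put $A(a)=\{\rho_n:a_n=1\}$. Let $\Sigma$ consist of the pairs $(z,a)\in\omega_1^{\mathbb N}\times\{0,1\}^{\mathbb N}$ that satisfy one of the following conditions:

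- $z_m<z_n$ whenever $\rho_m,\rho_n\in A(a)$ and $\rho_m<\rho_n$;
- all $z_n$ are positive integers, and $(\rho_{z_n})$ is a strictly decreasing sequence in $A(a)$.

Both conditions define closed sets, so $\Sigma$ is closed. Every $a$ occurs in a pair of $\Sigma$: use the first condition if $A(a)$ is well ordered, and the second otherwise. If $A(a)$ is well ordered of type greater than $\alpha$, there is no such pair with $z\in\alpha^{\mathbb N}$.

By Riesz's lemma there are unit vectors $e_\alpha\in X$, $\alpha<\omega_1$, at mutual distances at least $1/2$. Put $h(z)=\sum_n8^{-n}e_{z_n}$. If $z$ and $z'$ first differ at place $n$, then

$$\tfrac3{14}\,8^{-n}\le\|h(z)-h(z')\|\le\tfrac{16}7\,8^{-n}.$$

Thus $h$ is a homeomorphism of $\omega_1^{\mathbb N}$ onto a bounded closed subset of $X$. For each member $B$ of a $\sigma$-discrete base $\mathcal B$ of $X$, scale and translate $h$ to obtain a closed embedding $h_B$ with range in $B$. Define

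$$\operatorname{Graph}F=\Big\{\Big(h_B(z),\ k+\sum_n2^{-n}a_n\Big):\ B\in\mathcal B,\ k\in\mathbb Z,\ (z,a)\in\Sigma\Big\}.$$

The part corresponding to fixed $B$ and $k$ is closed, by compactness of $\{0,1\}^{\mathbb N}$. Since $\mathcal B$ is $\sigma$-discrete, the graph is $F_\sigma$. Each $F^{-1}(y)$ meets every $B$, so $\operatorname{reg}F\equiv0$.

Let $L$ be separable. It meets only countably many $B$, and each $h_B^{-1}(L)$ is separable. Hence there is $\alpha<\omega_1$ with $h_B^{-1}(L)\subset\alpha^{\mathbb N}$ for all $B$. Take a well ordered set $A\subset\mathbb Q$ whose type is a limit ordinal greater than $\alpha$.

If $A(a)$ differs from $A$ by a finite set, then it is well ordered of type greater than $\alpha$, and both it and its complement in $\mathbb Q$ are infinite. The number $k+\sum2^{-n}a_n$ then has only one representation of this form, so it is not in $F(L)$. Such numbers are dense in $\mathbb R$. Thus $F(L)$ has empty interior, and Proposition 1 completes the proof. □

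## 6. Remarks concerning the Suslin assumption and subregularity

We have not characterized the spaces satisfying Theorem 8(iii) when $\widehat X\setminus X$ is arbitrary. In that generality (v) does not imply (iii), as a space of the type used by Fleissner and Kunen [7] shows. Let $S\subset\omega_1$ be stationary with stationary complement, and put

$$X=\{x\in\omega_1^{\mathbb N}:\ \sup\nolimits_kx_k\in S\},\qquad F(x)=\{y\in Y_2:\ y_k\le x_k\text{ for all }k\}.$$

The graph is closed. If $v\in F(x)$ and $y$ agrees with $v$ in the first $m$ places, then $(x_1,\dots,x_m,\gamma,\gamma,\dots)\in F^{-1}(y)$ for large $\gamma\in S$. So (3) holds.

The rectangles $R_\delta=(X\cap\delta^{\mathbb N})\times\delta^{\mathbb N}$, where $0<\delta=\sup(S\cap\delta)<\omega_1$, form a rich family. By the intersection property, every rich family contains $R_\delta$ for a closed unbounded set of $\delta$, and hence for some $\delta\notin S$. For that $\delta$, the rectangle $R_\delta$ meets the graph. However, the sequences with supremum $\delta$ are dense in $\delta^{\mathbb N}$ and have no preimage in $X\cap\delta^{\mathbb N}$. Thus $F$ is not reducible.

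To verify (v), let $Q\subset X$ be closed and nowhere separable, and call the finite initial segments of its elements *nodes*. For every node $s$ and every $\gamma<\omega_1$ we can fix two incomparable nodes extending $s$, each with an entry greater than $\gamma$. By stationarity there is a limit ordinal $\delta\in S$ such that these two nodes have all entries below $\delta$ whenever $\gamma$ and the entries of $s$ are below $\delta$.

Iterating the choice along a sequence $\gamma_n\uparrow\delta$ gives uncountably many points of $\delta^{\mathbb N}$ that have supremum $\delta$ and are limits of points of $Q$. They lie in $X$, and hence in $Q$. So $Q$ has an uncountable separable subset and is not $\sigma$-discrete.

Finally, recall that $F$ is *subregular* at $(\bar x,\bar y)\in\operatorname{Graph}F$ if $d(x,F^{-1}(\bar y))\le Kd(\bar y,F(x))$ for some $K>0$ and all $x$ near $\bar x$. Its reduction for closed graphs is discussed in [5, Section 5]. For $G_\delta$ graphs, no reduction valid at all points of the restricted graph is possible in general.

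Indeed, let $X=\ell_1(\mathbb R)$, with unit vectors $e_t$, $t\in\mathbb R$, and let $D_{t,n}$ be the closed ball with center $2^{-n}e_t$ and radius $2^{-n-2}$. Put

$$\operatorname{Graph}F=(X\times\mathbb R)\setminus\bigcup_{n\in\mathbb N}\bigcup_{t\in\mathbb R}D_{t,n}\times\{t\}.$$

For fixed $n$ the balls $D_{t,n}$ are uniformly separated, so the graph is $G_\delta$. At $x=2^{-n}e_t$ we have $d(t,F(x))=0<d(x,F^{-1}(t))$. Hence $F$ is subregular at no point $(0,t)$.

A closed separable set $L\ni0$ meets $\bigcup_nD_{t,n}$ for only countably many $t$. For every other $t$ we have $F_{L\mathbb R}^{-1}(t)=L$, so $F_{L\mathbb R}$ is subregular at $(0,t)$.
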